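\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mse}{\mathcal{E}}
\newcommand{\Peq}{P_{\text{eq}}}
\newcommand{\peq}{\mathbf{p}^{(n)}_{\text{eq}}}
\newcommand{\mseopt}{\mathcal{E}^{(n)}_{\text{opt}}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Asymptotic Optimality of Equal Power Allocation
for Linear Estimation of WSS Random Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bash, Goeckel and Towsley considered linear estimation of a wide-sense
stationary (WSS) process with a square-integrable autocorrelation function,
from equally-spaced samples that meet the Nyquist criterion and have noise
variances inversely proportional to the powers spent on them. Their theorem
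states that, under total and peak power constraints, equal power allocation
asymptotically minimizes the mean squared error. This letter gives a short
elementary proof: average the Wiener filter matrix along its diagonals and
apply the Cauchy--Schwarz inequality. When the average power per sample is
fixed, the proof applies to every WSS process.
\end{abstract}

\section{Introduction}
An observer who estimates a random process from noisy measurements must often
divide a power budget among them. A familiar instance is the choice of pilot
powers for tracking a fading channel \cite{cavers}. On a finite window, equal
powers need not minimize the mean squared error (MSE), because samples near
the ends have fewer neighbors. The theorem of Bash, Goeckel and Towsley
\cite{bgt} says that the loss vanishes as the window grows, provided that the
process is wide-sense stationary (WSS), its autocorrelation function (ACF) is
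square integrable, the sampling meets the Nyquist criterion, and the peak
power is bounded.

The proof in \cite{bgt}, the only earlier one that we know, replaces the
Toeplitz covariance matrix by the circulant matrix of Pearl \cite{pearl}. It
carries this approximation through two matrix inversions using asymptotic
equivalence \cite{gray}, and then shows that the circulant MSE is strictly
convex and cyclically symmetric in the powers.\footnote{That argument uses
bounds, uniform in the window length, on the norms of the covariance matrix
and its inverse. These do not follow from the stated hypotheses. For example,
if a flat spectrum is sampled strictly above its Nyquist rate, the smallest
eigenvalue tends to zero. The present proof needs neither bound.} Related
results on balanced allocations, for certain circulant covariance matrices,
appear in \cite{omv}.

We work with the estimator instead of the covariance matrix. Averaging the
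Wiener filter of any allocation along its diagonals gives a time-invariant
filter that, away from the ends of a window, does at least as well with equal
powers. Checking this takes two inequalities, and the theorem follows quickly.
No circulant approximation, eigenvalue distribution theorem, or convexity of a
matrix function is needed.

The ideas behind this argument are classical. Averaging over symmetries
underlies the Hunt--Stein theorem \cite{eaton} and invariant experimental
design \cite{gpw}, and the cyclic symmetry in \cite{bgt} is in the same
spirit. Shamma and Dahleh \cite{shamma} average over time shifts to replace
time-varying controllers by time-invariant ones. Our Cauchy--Schwarz step is
familiar from the optimal allocation of observations (cf.\ \cite{elfving}),
and the passage to the limit is the one in Fekete's subadditivity lemma. Our
contribution is the observation that together they prove the theorem directly.

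Section~\ref{sec:problem} gives the model and the theorem,
Section~\ref{sec:prereq} proves two lemmas, and Section~\ref{sec:proof}
deduces the theorem and then discusses the rate of convergence. We close in
Section~\ref{sec:conclusion}.

\section{Power Allocation Problem}
\label{sec:problem}
We use the model of \cite{bgt}. Let $x(t)$ be a real zero-mean WSS process
with ACF $R_x(\tau)$, and put $x_k=x(kT_s)$ and $r_k=R_x(kT_s)$ for all
integers $k$. In \cite{bgt}, $R_x$ is square integrable and band-limited to
$\frac{1}{2T_s}$. Parseval's identity for the sampling expansion then gives
$\sum_k r_k^2=T_s^{-1}\int R_x(\tau)^2\,d\tau$, so
\begin{equation}
\label{eq:K}
K\equiv\sum_{k=-\infty}^{\infty}r_k^2<\infty .
\end{equation}
We use these two hypotheses only through \eqref{eq:K}.

Given positive powers $\mathbf{p}^{(n)}=[P_0,\ldots,P_{n-1}]$, the observer
sees $y_j=x_j+z_j$ for $0\le j<n$. The noise terms
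$z_j\sim\mathcal{N}(0,\sigma^2/P_j)$ are independent of one another and of the
process. Throughout, $i$ and $j$ range over $\{0,\ldots,n-1\}$.

A linear estimator has the form $\hat{x}_i=\sum_j w_{ij}y_j$, and the Wiener
filter is the matrix $\mathbf{W}=(w_{ij})$ with the least MSE. Separating the
signal and noise contributions, this MSE is
\begin{equation}
\label{eq:mse}
\mse(\mathbf{p}^{(n)})=\min_{\mathbf{W}}\Bigg\{
\frac1n\sum_i\E\bigg[\Big(x_i-\sum_j w_{ij}x_j\Big)^2\bigg]
+\frac{\sigma^2}{n}\sum_{i,j}\frac{w_{ij}^2}{P_j}\Bigg\}.
\end{equation}
By the standard linear estimation formula \cite[Ch.~12]{kay}, the minimum
equals
$\frac1n\trace[\mathbf{R}_n-\mathbf{R}_n(\mathbf{R}_n+\mathbf{D}_n)^{-1}\mathbf{R}_n]$,
where $\mathbf{R}_n=(r_{i-j})$ and $\mathbf{D}_n=\diag(\sigma^2/P_j)$. Write
$f_n(P)$ for the MSE when all $n$ powers equal $P$. In that case
$\mathbf{D}_n=(\sigma^2/P)\mathbf{I}$, so
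\begin{equation}
\label{eq:fn}
f_n(P)=\frac1n\sum_i\frac{\lambda_i}{1+P\lambda_i/\sigma^2},
\end{equation}
where $\lambda_i\ge0$ are the eigenvalues of $\mathbf{R}_n$.

Fix a peak power $P_{\max}<\infty$ and any sequence of budgets
$0<P_T(n)\le nP_{\max}$. An allocation is \emph{feasible} if
$0<P_j\le P_{\max}$ for all $j$ and $\sum_jP_j=P_T(n)$. Let $\mseopt$ be the
infimum of the MSE over feasible allocations; this is the MSE of the optimal
allocation whenever one exists. The equal allocation $\peq$ gives each sample
the power $\Peq=P_T(n)/n$, which may vary with $n$. The first assertion below
is \cite[Theorem~1]{bgt}.

\begin{theorem}
\label{th:main}
If \eqref{eq:K} holds, then $\mse(\peq)-\mseopt\to0$ as $n\to\infty$.
If $\Peq$ does not depend on $n$, then $\mse(\peq)$ and $\mseopt$ converge to
a common limit, even without \eqref{eq:K}.
\end{theorem}

\section{Prerequisites}
\label{sec:prereq}
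The first lemma compares an arbitrary allocation with equal allocation on a
longer window. The second is needed only when $\Peq$ varies with $n$.

\subsection{Equal Power on a Long Window Matches Any Allocation}
\begin{lemma}
\label{lemma:average}
If the positive powers $\mathbf{p}^{(n)}$ have mean $P$, then for every
$N\ge1$,
\[
f_N(P)\le\mse(\mathbf{p}^{(n)})+\frac{2n\,r_0}{N}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathbf{W}$ attain the minimum in \eqref{eq:mse}, and define
\[
h_k=\frac1n\sum_{j-i=k}w_{ij},\qquad |k|<n.
\]
Then $x_0-\sum_kh_kx_k$ is the average over $i$ of
$x_0-\sum_jw_{ij}x_{j-i}$. The square of an average is at most the average of
the squares, and by stationarity we may shift the $i$th term by $i$ samples.
Hence
\begin{equation}
\label{eq:signal}
\E\bigg[\Big(x_0-\sum_kh_kx_k\Big)^2\bigg]
\le\frac1n\sum_i\E\bigg[\Big(x_i-\sum_jw_{ij}x_j\Big)^2\bigg].
\end{equation}
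Each $j$ occurs at most once on the diagonal $j-i=k$, so the Cauchy--Schwarz
inequality gives
\begin{equation}
\label{eq:noise}
h_k^2\le\bigg(\frac1n\sum_{j-i=k}P_j\bigg)
\bigg(\frac1n\sum_{j-i=k}\frac{w_{ij}^2}{P_j}\bigg)
\le\frac Pn\sum_{j-i=k}\frac{w_{ij}^2}{P_j}.
\end{equation}
Multiply \eqref{eq:noise} by $\sigma^2/P$, sum over $k$, and add
\eqref{eq:signal}:
\begin{equation}
\label{eq:filter}
\E\bigg[\Big(x_0-\sum_kh_kx_k\Big)^2\bigg]+\frac{\sigma^2}{P}\sum_kh_k^2
\le\mse(\mathbf{p}^{(n)}).
\end{equation}

Now take $N$ measurements, each with power $P$. For $n-1\le m\le N-n$,
estimate $x_m$ by $\sum_kh_ky_{m+k}$. By stationarity, the MSE of each such
estimate is the left side of \eqref{eq:filter}. Fewer than $2n$ samples
remain; estimate each by zero, with MSE $r_0$. The Wiener filter does at least
as well as this linear estimator, which proves the lemma.
\end{IEEEproof}

\subsection{The Equal Power MSE is Lipschitz in the Power}
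\begin{lemma}
\label{lemma:lip}
If \eqref{eq:K} holds, then $|f_n'(P)|\le K/\sigma^2$ for all $n$ and all
$P>0$.
\end{lemma}
\begin{IEEEproof}
Differentiating \eqref{eq:fn} gives
$\sigma^2|f_n'(P)|\le\frac1n\sum_i\lambda_i^2
=\frac1n\sum_{i,j}r_{i-j}^2\le K$.
\end{IEEEproof}

\section{Asymptotic Optimality of Equal Power Allocation}
\label{sec:proof}
\begin{IEEEproof}[Proof (Theorem \ref{th:main})]
Put $f(P)=\limsup_{N\to\infty}f_N(P)$. By Lemma~\ref{lemma:average}, every
allocation of mean $P$, on a window of any length, has MSE at least $f(P)$.
Therefore
\begin{equation}
\label{eq:sandwich}
f(\Peq)\le\mseopt\le\mse(\peq)=f_n(\Peq).
\end{equation}
The same fact applied to equal allocations gives
$\limsup_Nf_N(P)\le\inf_nf_n(P)$, so $f_n(P)\to f(P)$ for every $P>0$. With
\eqref{eq:sandwich}, this proves the theorem when $\Peq$ is constant, and
\eqref{eq:K} has not been used.

For varying $\Peq$, Lemma~\ref{lemma:lip} shows that every $f_n$, and hence
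their limit $f$, is Lipschitz with constant $K/\sigma^2$. Given $\epsilon>0$,
choose a finite set $\mathcal{Q}\subset(0,P_{\max}]$ that comes within
$\epsilon$ of every point of that interval. By \eqref{eq:sandwich},
\[
0\le\mse(\peq)-\mseopt
\le\max_{P\in\mathcal{Q}}\big(f_n(P)-f(P)\big)+\frac{2K\epsilon}{\sigma^2}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\emph{Convergence:}
The proof is now complete, but \eqref{eq:sandwich} also leads to an explicit
rate. Under \eqref{eq:K}, for every $n$,
\begin{equation}
\label{eq:rate}
\mse(\peq)-\mseopt\le\frac{\Peq}{\sigma^2}
\sum_{k=-\infty}^{\infty}\min\Big\{1,\frac{|k|}{n}\Big\}\,r_k^2 .
\end{equation}
In particular, the loss is $O(1/n)$ if $\sum_k|k|r_k^2<\infty$.

To see this, fix $n$, and let $s=\Peq/\sigma^2$ and $N=mn$. Write
$\mathbf{R}_N=\mathbf{B}+\mathbf{V}$, where $\mathbf{B}$ is block diagonal
with $m$ copies of $\mathbf{R}_n$, so that the diagonal blocks of $\mathbf{V}$
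vanish. The matrices $\mathbf{G}=(\mathbf{I}+s\mathbf{R}_N)^{-1}$ and
$\mathbf{H}=(\mathbf{I}+s\mathbf{B})^{-1}$ are symmetric with eigenvalues in
$(0,1]$. From $\mathbf{G}=\mathbf{H}-s\mathbf{HVG}=\mathbf{H}-s\mathbf{GVH}$
we obtain
\[
\mathbf{G}-\mathbf{H}=-s\,\mathbf{HVH}+s^2\,\mathbf{HVGVH}.
\]
Since $\mathbf{H}$ is block diagonal, $\trace[\mathbf{HVH}]=0$. With
$\|\cdot\|_F$ denoting the Frobenius norm, \eqref{eq:fn} now gives
\[
f_n(\Peq)-f_N(\Peq)=\frac{\trace[\mathbf{G}-\mathbf{H}]}{sN}
=\frac sN\|\mathbf{G}^{1/2}\mathbf{VH}\|_F^2\le\frac sN\|\mathbf{V}\|_F^2 .
\]
Of the $n$ rows that meet a given diagonal block, at most $\min\{n,|k|\}$ have
their lag-$k$ entry outside it. Thus
$\|\mathbf{V}\|_F^2\le m\sum_k\min\{n,|k|\}r_k^2$. Letting $m\to\infty$ and
using \eqref{eq:sandwich} proves \eqref{eq:rate}.

Theorem~\ref{th:main} also covers the two numerical examples in \cite{bgt},
both of which have $\Peq=1$ and lie outside the hypotheses of that paper. The
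ACF $e^{-|\tau|}$ is not band-limited, but it satisfies \eqref{eq:K}, and
\eqref{eq:rate} bounds its loss by $O(1/n)$. The Jakes ACF $J_0(2\pi f_D\tau)$
is not square integrable, but the second assertion of the theorem applies to
it.

\section{Conclusion}
\label{sec:conclusion}
Averaging the Wiener filter along its diagonals shows that no allocation on a
finite window beats the limiting MSE of equal allocation with the same mean
power. This gives the asymptotic optimality of equal power allocation for every
WSS process when the mean power is fixed. When the sampled ACF is square
summable, a derivative bound extends it to all budgets allowed by the peak
power constraint, which yields the full theorem of \cite{bgt}.

\end{document}
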